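# Recovering Connected Clusters with Fixed-Depth Graph Neural Networks on Random Features: A Nearly Quartic Dimension Bound for Average Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnoering, Bresson and Vazirgiannis give conditions under which one horizontal cut of a dendrogram, built from graph neural network embeddings, recovers clusters that are close to disjoint cliques. Their criterion applies equally to single, average and complete linkage. We determine, up to logarithms, the worst-case cost of assuming only that the clusters are connected. We consider bounded-degree graphs on at most $n$ nodes whose clusters are their components, each of size at most $S$. The network is arbitrary but has fixed depth and i.i.d. node features, and the distance is cosine. For large $S$, and $n$ sufficiently large in terms of $S$, the least output dimension is $\Theta(\log n)$ for single linkage and $S^4\log n$, up to powers of $\log S$, for average linkage. No dimension suffices for complete linkage. For average linkage, a weaker lower bound of order $S^2$ already holds when $n\ge S^6$.

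## 1 Introduction

Bitcoin address clustering tries to group the addresses that have a common owner. Schnoering et al. (2026) approach it in two stages. A two-layer graph neural network (GNN) embeds the addresses. Average linkage on cosine distance then builds dendrograms, which are cut at one global height. We study the limits of this design.

**Perfect Cuts.** A horizontal cut is *perfect* if it returns the true partition. Embeddings are *cluster-separable* if every distance within a cluster is smaller than every distance between clusters. Separability gives a perfect cut for single, average and complete linkage alike. Schnoering et al. state sufficient conditions for it, for spectral embeddings (their Lemma 1) and for linearized GNNs (their Theorem 2). Both require the graph to be close to a disjoint union of cliques.

**From Cliques to Connected Clusters.** Their motivation for this model is that a user's addresses tend to be connected, which is a much weaker property. We ask what survives under connectivity alone, in the favourable case where no edge joins two clusters. The spectral embedding is then separable, since it is constant on each component and distinct across components. The question is what a shallow GNN can achieve. On cliques, one round of averaging planar Gaussian features is enough for all three linkages. On connected clusters the three behave very differently.

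**Contributions.** For fixed depth, bounded degree and i.i.d. features, we prove the following.

1. Average linkage needs output dimension $S^{4}\log n/(\log S)^{O(1)}$ once $n$ is large in terms of $S$. An untrained one-layer linear network attains $O(S^4\log n)$. In this regime, training, attention and nonlinearity can therefore save only powers of $\log S$ in the worst case.
2. In the same regime, single linkage needs dimension $\Theta(\log n)$. Complete linkage, and hence cluster separability, fails in every dimension.
3. Average linkage needs dimension $\Omega(S^2)$ already for $n\ge S^6$.

## 2 Related Work

**Limits of Shallow GNNs.** Loukas (2020) derives depth and width lower bounds from distributed computing. There, the network must output the answer itself, and width limits the bits in a message. Here, hidden width and precision are unlimited, and a global algorithm processes the output. Random node features, as in Sato et al. (2021), let the network distinguish nodes.

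**Linkage Methods and Dimension.** Balcan et al. (2008) identify properties of a given similarity under which linkage methods succeed. Charikar et al. (2019) construct Euclidean instances on which average linkage has a poor approximation ratio. Narayanan et al. (2021) and Dallal and Krauthgamer (2026) bound the dimension that random projections need for single linkage and min-sum clustering. Our lower bounds concern every local embedding rule, including rules designed to steer the merges. We know of no earlier bound of this kind. The closest structural result is the analysis of average linkage on weighted paths by Bateni et al. (2024), aimed at parallel algorithms. We need to handle signed similarities of any fixed range, together with a nonlocal background.

**Borrowed Techniques.** Comparing a graph with its covers goes back to Angluin (1980). Restricting a local rule to homogeneous inputs is in the spirit of Naor and Stockmeyer (1995). We do this with a cap-shrinking step like that of Andoni and Razenshteyn (2015). We also use a Whitney-type decomposition and the spherical-code methods of Delsarte et al. (1977) and Kabatiansky and Levenshtein (1978). The upper bounds are routine applications of Johnson and Lindenstrauss (1984).

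## 3 Methodology

### 3.1 Graphs and Networks

Let $\mathcal G(n,S,\Delta)$ be the class of graphs with at most $n$ nodes, maximum degree at most $\Delta$, and components of size at most $S$. The true clusters are the components.

A *depth-$T$ network of dimension $m$* consists of a feature distribution and a measurable rule. Each node receives an independent feature. The rule maps the rooted radius-$T$ ball around $v$, with its features, to a unit vector $h_v\in\mathbb R^m$. The distribution and the rule may depend on $n$, $S$ and $\Delta$. This covers $T$-layer GCN, GraphSAGE and GAT models with normalized outputs and any fixed weights (with $T+1$ in place of $T$ if neighbours' degrees are used).

### 3.2 Dendrograms

We use $d(u,v)=\|h_u-h_v\|^2$, which is twice the cosine distance. A perfect cut is a height $\lambda$ such that the merges of height at most $\lambda$ produce exactly the true clusters. It may be chosen after seeing the dendrogram. Our upper bounds hold for every resolution of ties, and our lower bounds hold for the most favourable one.

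Let $m_{\rm single}$, $m_{\rm avg}$ and $m_{\rm comp}$ be the least dimensions in which some depth-$T$ network gives a perfect cut, with probability at least $1/2$, on every graph of $\mathcal G(n,S,\Delta)$.

### 3.3 The Hard Graph

Put $s=4T+2$, and let $N=ts$ be the largest multiple of $s$ not exceeding $S$. The *hard graph* has $k=\lfloor n/(2S)\rfloor$ *short* cycles of length $s$ and $k$ *long* cycles of length $N$. All its radius-$T$ balls are isomorphic.

## 4 Theoretical Limits

The intuition for the exponent is as follows. Two halves of a long cycle interact through $O(1)$ pairs out of order $N^2$, so their average similarity exceeds the background by about $N^{-2}$. Among the many short cycles, some pair exceeds it by about $\sqrt{(\log n)/m}$. One height can separate these two merges only if $m\gtrsim N^4\log n$.

This is not yet a proof. A network can interleave the groups so that they touch in many places. It can also give distant nodes unequal similarities in order to schedule the merges. Lemma 1 limits both effects.

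**Notation.** A *group* is the set of leaves below a node of the dendrogram. It is created at height $y^-(A)$ and merged into its parent at height $y^+(A)$. Functions of nodes are extended to sets by averaging. Thus $z(A)$ is the mean of $z_v$ over $A$, and $d(A,B)$ is the mean of $d$ over $A\times B$, including diagonal pairs when the sets overlap. Logarithms are natural.

### 4.1 Results

**Lemma 1.** *Let $V=\{1,\dots,N\}$ with $N\ge3$, and let $r\ge1$ be an integer. Let*
$$F(u,v)=\|z_u-z_v\|^2+w_u+w_v$$
*for Euclidean vectors $z_v$ and reals $w_v$. Let $K$ be symmetric, with $|K|\le r$ and $K(u,v)=0$ for $|u-v|>r$. Suppose that a run of average linkage on $d=F-K$ has two properties:*

1. *the two groups in each merge are adjacent, meaning that they contain points at most $r$ apart;*
2. *$y^+(A)\le F(A,A)$ for every group $A\ne V$.*

*Then, for a constant $C_r$ depending only on $r$,*
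$$F(V,V)-y^-(V)\le C_r\frac{(\log N)^{2r}}{N^2}.$$

In the application, $F$ is the background distance between unrelated nodes and $K$ is the local signal. Property 2 says that a group must find its partner before it would merge with a copy of itself from another cluster. We derive both properties from the existence of a perfect cut, which gives the main result.

**Theorem 2.** *Fix $T\ge1$ and $\Delta\ge2$. There are positive constants $c,C,S_0$, depending only on $T$ and $\Delta$, such that for all $S\ge S_0$ and $n\ge n_0(S,T)$,*
$$c\log n\le m_{\rm single}\le C\log n,$$
$$\frac{c\,S^4\log n}{(\log S)^{32T+17}}\le m_{\rm avg}\le C\,S^4\log n,$$
$$m_{\rm comp}=\infty .$$
*Both upper bounds are attained by a one-layer linear network with Gaussian features and normalized outputs.*

Separability implies a perfect cut for complete linkage. Hence the separability conclusion of Schnoering et al. cannot be extended to connected clusters in this model. Their perfect-cut conclusion does extend, at the stated cost, for the other two linkages.

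The threshold $n_0$ comes from a compactness argument. A polynomial barrier already appears on graphs of polynomial size.

**Proposition 3.** *Fix $T\ge1$ and $\Delta\ge2$. There are positive constants $c,S_0$, depending only on $T$, such that $m_{\rm avg}\ge cS^2$ whenever $S\ge S_0$ and $n\ge S^6$.*

All proofs are in Appendix A.

## Conclusion and Limitations

When clusters are only known to be connected, the linkage rule determines how large a shallow random-feature embedding must be. Logarithmic dimension is enough for single linkage. Average linkage costs a further factor of nearly $S^4$, and complete linkage fails.

These are worst-case statements about exact recovery by one horizontal cut. They do not cover features correlated with ownership, global preprocessing such as Leiden, or thresholds chosen separately for each cluster. They therefore do not predict performance on Bitcoin data. We leave open the exact power of $\log S$, the case of growing depth, and whether the exponent $4$ persists when $n$ is polynomial in $S$.

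## A Proofs of Section 4

Heights in average linkage never decrease. Call the groups present just before a merge *alive* at that merge. If its height is $y$, any two disjoint unions of alive groups have $d\ge y$. In particular, disjoint groups satisfy
$$d(P,Q)\ge\min\{y^+(P),y^+(Q)\}.\tag{1}$$
If $d$ vanishes on the diagonal and all merges inside $A$ have height at most $y$, summing over those merges gives
$$d(A,A)\le(1-1/|A|)\,y.\tag{2}$$

### A.1 Proof of Lemma 1

Constants $C$ in this subsection depend only on $r$. By property 1, consecutive points of a group are at most $r$ apart. This gives a **packing bound**: disjoint groups of size at most $x$, all adjacent to one group of size at most $x$, have total size at most $3rx$.

Write $f(A)=F(A,A)$. For all nonempty sets $A,B$,
$$F(A,B)=\tfrac12f(A)+\tfrac12f(B)+\|z(A)-z(B)\|^2.\tag{3}$$

Consider a merge of $A$ and $B$ at height $y$. Put $\kappa=\kappa(A\cup B)=K(A,B)$ and $\pi=|B|/|A\cup B|$, and call $|A||B|\kappa$ the *weight* of the merge. Then
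$$\kappa=\tfrac12(f(A)-y)+\tfrac12(f(B)-y)+\|z(A)-z(B)\|^2,$$
$$f(A\cup B)=(1-\pi)f(A)+\pi f(B)+2\pi(1-\pi)\|z(A)-z(B)\|^2 .$$
The three terms of $\kappa$ are nonnegative by property 2. Hence
$$\begin{gathered}0\le f(A)-y\le2\kappa,\qquad 0\le f(A\cup B)-y\le2\kappa,\\ |f(A\cup B)-f(A)|\le2\pi\kappa,\qquad \|z(A\cup B)-z(A)\|\le\pi\sqrt\kappa .\end{gathered}\tag{4}$$

**Step 1: a non-adjacent part controls a merge.** Let $A$ merge with $B$. Fix this merge or an earlier one, of height $y$. Let $U\subseteq A$ be a nonempty union of groups alive then, with $U$ not adjacent to $B$. We claim that
$$K(A,B)\le4\,\frac{|A|}{|U|}\,(f(A)-y).\tag{5}$$

Put $\Gamma=F-y$. By property 2 and (3), $\Gamma\ge0$ on pairs of unions of alive groups. Splitting $A$ into $U$ and $A\setminus U$, and using $K(U,B)=0$, we obtain
$$\frac{|U|}{|A|}\Gamma(U,B)\le d(A,B)-y\le f(A)-y,\qquad \frac{|U|}{|A|}\Gamma(U,A)\le\Gamma(A,A)=f(A)-y .$$
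Also $K(A,B)\le\Gamma(A,B)\le2\Gamma(A,U)+2\Gamma(U,B)$ by (3). This proves (5).

**Step 2: setting up the induction.** The *thickness* of a group is the largest number of its points among $r$ consecutive positions. Let $M_\tau$ be the maximum of $1$ and of $|E|^2\kappa(E)$ over non-singleton groups $E$ of thickness at most $\tau$. Thus $M_0=1$. We will show that
$$M_\tau\le CM_{\tau-1}\log^2N.\tag{6}$$
This implies the lemma, since $f(V)-y^-(V)\le2M_r/N^2$ by (4).

Write $M=M_\tau$ and $M'=M_{\tau-1}$, and assume $M>M'$. Choose a group $R$ of thickness at most $\tau$ that attains $M$. From now on all groups are subsets of $R$.

For $P\ne R$, define
$$e(P)=\|z(P)-z(R)\|^2+|f(P)-f(R)|+|y^+(P)-f(R)| .$$
By (1) and (3), disjoint groups satisfy
$$K(P,Q)\le2e(P)+2e(Q).\tag{7}$$

Let $a_0<a_1<\cdots$ be the sizes of $P$ and its ancestors. For every $x>0$, telescoping gives
$$\sum_{j\ge1:\ a_j\ge x}\frac{a_j-a_{j-1}}{a_j^2}\le\frac2x .$$
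Suppose that the parent of $P$ has size at least $x$, and that all its proper ancestors of size below $X$ have thickness below $\tau$. Summing (4) along the ancestors gives
$$e(P)\le C\left(M'/x^2+M/X^2\right).\tag{8}$$
The choice $X=x$ is always allowed, and gives $e(P)\le CM/x^2$.

**Step 3: interfaces have small weight.** Let $A^*$ and $B^*$ merge into $A_0$, with ancestors $A_{j+1}=A_j\cup B_j$. Consider the merge of $A^*$ and $B^*$, together with all merges $(A_j,B_j)$ for which $B_j$ is adjacent to both $A^*$ and $B^*$. We claim that their total weight is at most
$$W:=C\sqrt{MM'}\log N .$$

Put
$$p=\max(\min A^*,\min B^*),\qquad q=\min(\max A^*,\max B^*),\qquad J=[p-r,q+r].$$
Let $\gamma=\sqrt{M'/M}$, and let $\delta(P)$ be the distance from $P$ to $\{p,q\}$. Call a group *small* if it is a singleton or $|P|\le\gamma\delta(P)/(10r)$. Call the maximal small groups *pieces*. No $A_j$ is small, because it contains $p$. So $A^*$, $B^*$ and every $B_j$ are unions of pieces.

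We bound the sum $\Sigma$ of $|P||Q|\max\{K(P,Q),0\}$ over ordered pairs of distinct adjacent pieces with $P\cap J\ne\emptyset$. If $\delta(P)<10r$, both pieces are singletons near $p$ or $q$. These pairs contribute $O(1)$.

Now let $\delta=\delta(P)\ge10r$. Every piece $P'$ has diameter at most $\delta(P')/10$. Hence $0.8\delta\le\delta(Q)\le1.2\delta$, and both pieces lie in $(p,q)$. Let $P'$ be either piece and put $\delta'=\delta(P')$. Every ancestor $E$ of $P'$ satisfies $\delta(E)\ge\delta'-r|E|$. This has two consequences.

- The parent of $P'$ is not small, so it has size at least $\gamma\delta'/(11r)$.
- An ancestor of size below $\delta'/(2r)$ lies in $[p+4r,q-4r]$. It does not contain $A_0$, so it is disjoint from $A^*$ or from $B^*$. Both of these meet every $r$ consecutive positions in $[p,q]$. The ancestor therefore has thickness below $\tau$.

By (7) and (8), $K(P,Q)\le CM/\delta^2$. By packing, the pieces adjacent to $P$ have total size at most $3r(1+\gamma\delta)$. Using also $|K|\le r$, and summing over the points of the pieces $P$, we get
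$$\Sigma\le C\sum_{i=1}^N(1+\gamma i)\min\{1,M/i^2\}\le C\left(\sqrt M+\gamma M\log N\right)\le C\sqrt{MM'}\log N .$$

Every point of $A^*$ within $r$ of $B^*$ lies in $J$. So the merge of $A^*$ and $B^*$ has weight at most $\Sigma$. This merge was arbitrary, so every merge inside $R$ has weight at most $C\sqrt{MM'}\log N$.

The merges with $B_j\subseteq J$ involve disjoint sets of pairs of pieces, so their total weight is at most $\Sigma$. Any other $B_j$ adjacent to both $A^*$ and $B^*$ has $\max B_j\ge p-r$ and $\min B_j\le q+r$, and has a point outside $J$. It therefore meets $[p-r,p-1]\cup[q+1,q+r]$. There are at most $2r$ such groups, which proves the claim.

**Step 4: closing the induction.** Put $a=|R|$, $b=a/(12r)$ and $b'=b/(6r)$. Let $\eta>0$ be sufficiently small in terms of $r$. We prove that
$$M\le C\eta M+C_\eta W,\tag{9}$$
where $C$ does not depend on $\eta$. Choosing $C\eta\le1/2$ then gives (6).

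We may assume $\eta^3a>1$, since $M\le ra^2$. Let $A,B$ be the children of $R$, with $|A|\ge|B|$. If $|B|\ge b$, then $M\le a^2W/b^2$ and (9) holds.

Otherwise, let $P$ be the first group of size at least $b$ created inside $A$. Among the groups inside $A$ alive at that merge, those adjacent to $B$ have total size at most $3rb\le|A|/2$. By (5),
$$M\le8a^2\,(f(A)-y^-(P)).\tag{10}$$

We follow a chain $A_{j+1}=A_j\cup B_j$ that passes through $P$ and ends at $A$. Write $\kappa_j=K(A_j,B_j)$, $\pi_j=|B_j|/|A_{j+1}|$ and $u_j=f(A_j)-y$, for a height $y\le y^-(P)$ chosen below. By (4),
$$u_{j+1}\le u_j+2\pi_j\kappa_j,\qquad \sum_{j\ge l}\pi_j\le\log(a/|A_l|).\tag{11}$$

*Case 1: some merge inside $P$ joins groups $A^*,B^*$, both of size at least $\eta^3a$.* Let $y$ be its height, and start the chain at $A_0=A^*\cup B^*$. By (4) and Step 3, $u_0\le C_\eta W/a^2$.

The steps with $B_j$ adjacent to both $A^*$ and $B^*$ have $\sum\pi_j\kappa_j\le C_\eta W/a^2$, again by Step 3. At every other step, (5) with $U=A^*$ or $U=B^*$ gives $\kappa_j\le4\eta^{-3}u_j$. The product of the factors $1+8\eta^{-3}\pi_j$ is at most $C_\eta$. Iterating (11) gives $f(A)-y\le C_\eta W/a^2$, and (10) gives (9).

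*Case 2: there is no such merge.* Descend from $P$, always to a larger child. Let $A_0$ be the last group of size at least $\eta a$, so that $|A_0|\le2\eta a$. Call step $j$ *inner* if $A_{j+1}\subseteq P$. Inner steps have $|B_j|<\eta^3a$.

By packing, the inner $B_j$ adjacent to $A_0$ have total size at most $6r\eta a$. At any other inner step, packing, (7) and (8) give
$$|A_j|\kappa_j=\sum_{i<j}|B_i|K(B_i,B_j)\le3r\eta^3a\cdot\frac{CM}{(\eta a)^2}\le\frac{C\eta M}{a}.\tag{12}$$

The steps with $b'/2\le|A_j|\le b'$ are inner, and together they add at least $b'/2-\eta^3a>6r\eta a$ points. So one of them, say step $l$, satisfies (12). Let $y$ be its height. Then $u_l\le2\kappa_l\le C\eta M/a^2$ and $\sum_{j\ge l}\pi_j\le C$. The steps $j\ge l$ are of four kinds.

- Inner steps with $B_j$ not adjacent to $A_0$ have $\kappa_j\le C\eta M/a^2$, by (12).
- The other inner steps have $\kappa_j\le CM/a^2$, and their $\pi_j$ sum to at most $C\eta$.
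- Non-inner steps with $|B_j|\ge b'$ have $\kappa_j\le CW/a^2$, by Step 3.
- Non-inner steps with $|B_j|<b'$ have $\kappa_j\le Cu_j$. Indeed, the groups inside $P$ alive at step $l$ have size at most $b'$. Those adjacent to $B_j$ have total size at most $3rb'=b/2$, so (5) applies with $|U|\ge b/2$.

Iterating (11) gives $f(A)-y\le C(\eta M+W)/a^2$. With (10), this proves (9) and the lemma. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** Let $L$ be the unnormalized Laplacian, and let $X$ have $m$ columns of independent standard Gaussians. Take the normalized rows of $(I-L/(2\Delta))X$.

The matrix $I-L/(2\Delta)$ is nonnegative, with unit row sums and diagonal entries at least $1/2$. The cosine between two of its rows is thus nonnegative. It is zero across components and at least $1/(2\Delta)$ on edges. By the Gaussian Johnson–Lindenstrauss lemma, if $m\ge C\eta^{-2}\log n$, then multiplication by $X$ changes all these cosines by at most $\eta$, with probability at least $1-1/n$.

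Groups in different components then have similarity at most $\eta$. While some component is incomplete, two of its groups are joined by an edge. Their largest cosine is at least $1/(2\Delta)-\eta$, and their average cosine is at least $2/(\Delta S^2)-\eta$. Take $\eta=1/(8\Delta)$ for single linkage and $\eta=1/(2\Delta S^2)$ for average linkage. In both cases the cut at similarity $2\eta$ is perfect.

**Fixing the scale.** The lower bounds use the hard graph. They do not use unit norms, so we may translate and rescale the embedding. "With high probability" refers to $k\to\infty$, uniformly over networks.

Let $h,h'$ be independent copies of the embedding of one node. For $0<\alpha\le1/(2s)$, choose $\rho\ge0$ with
$$\Pr(\|h-h'\|>\rho)\le\alpha\le\Pr(\|h-h'\|\ge\rho).\tag{13}$$
By Fubini's theorem, we can translate so that $\Pr(\|h\|>\rho)\le\alpha$.

If $\rho=0$, then with high probability two short cycles are mapped entirely to the origin, and no perfect cut exists. We may therefore rescale to $\rho=1$.

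Antipodal nodes of a short cycle have disjoint radius-$T$ balls, so their embeddings are independent. When $k\alpha\to\infty$, some short cycle thus has diameter at least $1$ with high probability. A perfect cut must then satisfy
$$\lambda\ge s^{-2}.\tag{14}$$
This follows from the triangle inequality for single linkage, and from (2) for average linkage.

**Complete linkage.** Take $\alpha=1/(2s^2)$. The cycle of diameter at least $1$ forces $\lambda\ge1$. By (13), two given short cycles have all their cross distances at most $1$ with probability at least $1/2$. With high probability some pair does, which forces $\lambda<1$.

**Single linkage.** Take $\alpha=1/(2s)$. With high probability, at least $k/3$ short cycles have a node in the unit ball. Choose one such node from each. By (14), a perfect cut makes these points $1/s$-separated. Comparing volumes gives $k/3\le(2s+1)^m$.

**Average linkage, Step 1: regular cycles.** Take $\alpha=1/(2s)$ and fix $\varepsilon\in(0,1)$. Implied constants below depend only on $s$. Number the nodes of each cycle consecutively.

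We will find vectors $z_i$ of norm at most $2\sqrt s$ and reals $w_i$, indexed by residues modulo $s$. For a node $v$, let $z_v,w_v$ be the values at its residue, and put $\xi_v=h_v-z_v$. Call a cycle *regular* if:

- $\|\xi_v\|^2\le s$ and $\|\xi_v\|^2=w_v+O(\varepsilon)$ for all $v$;
- $\langle\xi_v,z_i\rangle=O(\varepsilon)$ for all $v$ and $i$;
- $\langle\xi_u,\xi_v\rangle=O(\varepsilon)$ whenever $u$ and $v$ are at cyclic distance at least $s$.

We claim that $z_i,w_i$ can be chosen so that every cycle is regular with probability at least $p_*=p_*(\varepsilon,S,T)>0$. This bound depends on neither the network nor $m$.

For a tuple $x$ of $s$ features, let $Z(x)=(Z_i(x))_i\in\mathbb R^{sm}$ list the embeddings of the short cycle carrying $x$. Start with an event $\Omega$, of probability at least $(\varepsilon/2)^s/2$, on which each $\|Z_i\|^2$ is at most $1$ and within $\varepsilon$ of a constant $q_i$. Start with the centre $z=0$, and put $\phi(p)=p^{t^s}/(10N^2)$.

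Suppose that some unit vector $e$ satisfies
$$\Pr\big(\Omega\cap\{\langle Z-z,e\rangle>\varepsilon\}\big)>\phi(\Pr\Omega).\tag{15}$$
Replace $\Omega$ by this intersection and $z$ by $z+\varepsilon e$. The upper bound for $\|Z-z\|^2$ on $\Omega$, initially $s$, drops by $\varepsilon^2$. After at most $s/\varepsilon^2$ rounds, (15) fails for every $e$. The final probability $p=\Pr\Omega$ is bounded below in terms of $\varepsilon,S,T$. Let the $z_i$ be the blocks of the final centre, and put $w_i=q_i-\|z_i\|^2$.

A long cycle has $t$ independent features in each residue class. Applying Jensen's inequality once per class shows that all $t^s$ tuples formed from them lie in $\Omega$ with probability at least $p^{t^s}$.

Let $x^v$ be the tuple of features at $v-T,\dots,v-T+s-1$, arranged by residue. Then $h_v$ is the corresponding block of $Z(x^v)$. The tuples $x^u$ and $x^v$ are independent when $u$ and $v$ are at cyclic distance at least $s$. For any vector $g$ independent of $x^v$, the failure of (15) gives
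$$\Pr\big(x^v\in\Omega,\ |\langle\xi_v,g\rangle|>\varepsilon\|g\|\big)\le2\phi(p).$$
Apply this with $g=z_i$ and with $g=\xi_u$, at most $2N^2$ times in total. The estimate for $\|\xi_v\|^2$ follows by expanding $\|z_v+\xi_v\|^2$. So a long cycle is regular with probability at least $p^{t^s}-4N^2\phi(p)\ge p^{t^s}/2$. For a short cycle, the same argument gives $p-2s^2\phi(p)\ge p/2$. This proves the claim.

Define $F$ and $f$ from $z,w$ as in Lemma 1, and put $K(u,v)=2\langle\xi_u,\xi_v\rangle$. For any two nodes of regular cycles, in the same cycle or not,
$$d(u,v)=F(u,v)-K(u,v)+O(\varepsilon).\tag{16}$$

**Step 2: comparing a group with its copies.** We use the following consequence of the bound of Kabatiansky and Levenshtein (1978). There is an absolute constant $C_0$ such that, for $0<\theta\le1/2$ and $m\ge m_0(\theta)$, any set of unit vectors in $\mathbb R^m$ with pairwise inner products at most $\theta$ has size at most $\exp(C_0m\theta^2\log(1/\theta))$.

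Put $r=2s$ and
$$\theta=2s^3C_r(\log N)^{2r}/N^2,$$
which is at most $1/2$ for $S\ge S_0$. Suppose, for a contradiction, that for infinitely many $n$ some network succeeds with probability at least $1/2$ in dimension
$$m\le\frac{\log n}{2C_0\theta^2\log(1/\theta)}.\tag{17}$$
Pad with zeros if $m<m_0(\theta)$. For large $n$, any list of more than $\sqrt n$ vectors in $\mathbb R^m$ then contains two with $\langle g,g'\rangle\ge\theta\|g\|\|g'\|$.

Fix $\varepsilon$ and take $n$ large. Some outcome has a perfect cut satisfying (14) and at least $p_*k/2$ regular cycles of each length. The merges inside each cycle form a run of average linkage on that cycle. By the pigeonhole principle, more than $\sqrt n$ regular long cycles have the same merge sequence and matrices $K$ that agree entrywise within $\varepsilon$. Their corresponding heights agree within $O(\varepsilon)$. The same holds for more than $\sqrt n$ short cycles. Fix a long cycle $V$ and a short cycle $Y$ from these families.

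Let $A$ be a proper group of $V$ with $y=y^+(A)$, or let $A=Y$ with $y=\lambda$. Apply the spherical-code bound to the vectors $\xi(A')$, where $A'$ ranges over the copies of $A$ in its family. Two copies satisfy
$$K(A',A'')\ge\theta K(A,A)-O(\varepsilon).$$
Also $d(A',A'')\ge y-O(\varepsilon)$, by (1) or by the definition of a perfect cut. Hence (16) gives
$$f(A)-y\ge\theta K(A,A)-O(\varepsilon).$$
In particular, $f(A)\ge y-O(\varepsilon)$. By (2) and (16), it follows that $K(A,A)\ge y/|A|-O(\varepsilon)$. Therefore
$$f(A)\ge(1+\theta/|A|)\,y-O(\varepsilon).\tag{18}$$

Residues are equally represented in $V$ and in $Y$, so $f(V)=f(Y)$. Since $y^-(V)\le\lambda$, (14) and (18) give
$$f(V)-y^-(V)\ge\theta s^{-3}-O(\varepsilon).\tag{19}$$

**Step 3: passing to the limit.** Each of the bounded families $(z_v)_{v\in V}$ and $(\xi_v)_{v\in V}$ can be represented in $\mathbb R^N$ with the same inner products. Let $\varepsilon\to0$ along a subsequence on which they converge and the merge sequence is constant.

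In the limit, $w_v=\|\xi_v\|^2$, and (18) for proper groups and (19) hold without error terms. The greedy choices are described by non-strict inequalities, so the merge sequence is a run of average linkage on
$$(F-K)(u,v)=\|z_u-z_v\|^2+\|\xi_u-\xi_v\|^2 .$$
List the nodes in the order $0,1,-1,2,-2,\dots$. Then $|K|\le r$, and $K$ vanishes on pairs more than $r$ positions apart. Property 2 of Lemma 1 follows from (18).

To check property 1, suppose that non-adjacent groups $A,B$ merge at height $y\ge0$. By (3) and (18),
$$y=F(A,B)\ge\tfrac12f(A)+\tfrac12f(B)\ge(1+\theta/N)\,y .$$
So $y=f(A)=0$. A proper group with $f=0$ has constant $z$ and zero $\xi$, and by (18) it merges at height $0$. Its sibling thus has the same $z$ and zero $\xi$, so its parent also has $f=0$. Continuing upwards gives $f(V)=0$, contrary to (19).

Lemma 1 now gives $\theta s^{-3}\le C_r(\log N)^{2r}/N^2$, which contradicts the choice of $\theta$. Hence, for all large $n$, no successful network satisfies (17). Since $N\ge S/2$ and $4r+1=32T+17$, the theorem follows. ∎

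### A.3 Proof of Proposition 3

Use the hard graph with $k=\lfloor S^5/2\rfloor$, and let $S\to\infty$. Normalize as in (13) with $\alpha=S^{-3}$, so that (14) holds with high probability for any perfect cut.

Let $\xi_v$ be $h_v\mathbf 1_{\{\|h_v\|\le1\}}$ minus its expectation. Put $\omega_v=\|\xi_v\|^2$ and $\bar\omega=\mathbb E\,\omega_v\le1$. Call a cycle *intact* if all its embeddings have norm at most $1$. This has probability at least $1-S^{-2}$. Intact cycles satisfy
$$d(A,B)=\omega(A)+\omega(B)-2\langle\xi(A),\xi(B)\rangle .$$

By Markov's inequality, a variable in $[0,4]$ is at most its mean plus $1/N$ with probability at least $1/(5N)$. Symmetrically, it is at least its mean minus $1/N$ with probability at least $1/(5N)$.

On a long cycle $V$, each $\xi_v$ is correlated with fewer than $s$ of the $\xi_u$. So the variable $2\omega(V)-2\|\xi(V)\|^2\in[0,4]$ has mean at least $2\bar\omega-2s/N$. With high probability, both of the following hold:

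- some intact long cycle has $d(V,V)\ge2\bar\omega-3s/N$;
- at least $k/(10N)$ intact short cycles $Y$ have $\omega(Y)\le\bar\omega+1/N$.

Suppose that a perfect cut also exists. By (2), $\lambda\ge2\bar\omega-3s/N$. Any two of these short cycles therefore satisfy
$$2\langle\xi(Y),\xi(Y')\rangle<\omega(Y)+\omega(Y')-\lambda\le4s/N .$$
Those with $\omega(Y)\le\lambda/2$ give vectors with pairwise negative inner products, so there are at most $m+1$ of them. For the others, (2) and (14) give
$$2\|\xi(Y)\|^2=2\omega(Y)-d(Y,Y)\ge\lambda/s\ge s^{-3}.$$
Normalizing, we obtain $Q\ge k/(10N)-m-1$ unit vectors $g_i$ with pairwise inner products at most $4s^4/N$.

Assume $m\le N^2/(32s^8)$. Then these inner products are at most $\theta=(2m)^{-1/2}$. The polynomial
$$\psi(x)=(x-\theta)(x+2\theta)^2=x^3+3\theta x^2-4\theta^3$$
is nonpositive for $x\le\theta$, and $\psi(1)\le4$. Moreover,
$$\sum_{i,j}\langle g_i,g_j\rangle^3=\Big\|\sum_i g_i^{\otimes3}\Big\|^2\ge0,\qquad \sum_{i,j}\langle g_i,g_j\rangle^2\ge\frac{Q^2}{m}.$$
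Hence
$$4Q\ge\sum_{i,j}\psi(\langle g_i,g_j\rangle)\ge Q^2\left(\frac{3\theta}{m}-4\theta^3\right)=\frac{Q^2\theta}{m}.$$
This gives $Q\le6m^{3/2}\le6S^3$, whereas $Q\ge S^4/30$ for large $S$. The contradiction shows that $m>N^2/(32s^8)\ge S^2/(128s^8)$. ∎
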